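\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\sat}{\models}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\LK}{\mathcal{L}^K}
\newcommand{\LKQU}{\mathcal{L}^{K,\mi{QU}}}
\newcommand{\Ver}{\mi{Ver}}
\newcommand{\DC}{\mi{DC}}
\newcommand{\KC}{\mi{KC}}
\newcommand{\KL}{\mi{KL}}
\newcommand{\Prob}{\mi{Prob}}
\newcommand{\Supp}{\mi{Supp}}

\begin{document}

\title{Axioms for Awareness and Impossible Worlds:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
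We give a short proof of the Halpern--Pucella axiomatizations of
single-agent propositional knowledge in KD45 awareness structures, S5
awareness structures, and S5 impossible-worlds structures. It consists of
one lemma about truth assignments and one induction. We show that their
system for KD45 impossible-worlds structures, as stated in the 2007 arXiv
version of their paper, is sound but incomplete. Allowing negated knowledge
formulas in one axiom makes it complete, by the same proof. We then show
that the probabilistic systems of that version are also incomplete, and
give complete replacements for the same language, in which only
propositional formulas have probabilities.
\end{abstract}

\section{Introduction}

Under the usual possible-worlds semantics, an agent knows every consequence
of what she knows. Two standard ways of avoiding this \emph{logical
omniscience} are
\begin{itemize}
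\item \emph{awareness} \citep{FH}, which lets the agent know a formula only
if it appears on a given list; and
\item \emph{impossible worlds} \citep{Rantala}, which lets her entertain
worlds where an arbitrary set of formulas is true.
\end{itemize}
Without further restrictions, the two approaches describe the same states
of knowledge \citep{Wansing,FHMV}. Halpern and Pucella \citeyearpar{HP} (HP
from now on) showed that they come apart if the agent has to entertain at
least one logically possible world. The central result, HP's Theorem~3.5,
concerns one agent and a propositional language. It gives axiom systems for
(a)~KD45 awareness structures, (b)~KD45 impossible-worlds structures, and
(c)~S5 structures of both kinds.\footnote{All references to HP are to the
arXiv version of February 2007. A journal version appeared in
\emph{Artificial Intelligence} in 2011. We have not seen it and make no
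claim about it.}

We prove parts (a) and (c) exactly as stated. Part (b) cannot be proved as
stated, because its completeness half is false: the formula $K\neg Kp \rimp
\neg Kp$ is valid but unprovable. We prove its soundness half and repair
the other half in two ways. Theorem~\ref{thm:main}(b) keeps HP's structures
and strengthens one axiom. Theorem~\ref{thm:euclid} keeps HP's axioms and
finds a class of structures for which they are complete. In
Section~\ref{sec:prob}, which the main proof does not need, we refute and
repair HP's probabilistic completeness theorems.

HP's argument goes through downward-closed sets of formulas, a
compatibility relation between such sets, and two auxiliary results about
them (Proposition~3.3 and Theorem~3.4). It then treats soundness and
completeness separately for each class, with several inductions on
formulas. We need neither the auxiliary notions nor the auxiliary results.
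We describe the actual world and one world that the agent entertains by two
total truth assignments. Each axiom then says that the second assignment
can be chosen in a certain way. One equivalence (Lemma~\ref{lem:witness})
turns this into both soundness and completeness, and one induction, with a
single nontrivial case, covers all four classes.

Several ingredients are borrowed. The small structures we build are HP's.
They too treat formulas $K\psi$ as atoms, in their Theorem~3.2, and
Lemma~\ref{lem:witness} is a two-way, uniform version of the consistency
arguments in their Theorem~3.5. Our induction rests on the observation that
``$\psi$ is listed and true'' reduces to ``$\psi$ is listed'' when
everything listed is true. This idea is familiar from the models of
justification logic \citep{Mkrtychev,Artemov}. We know of no earlier
simplification of HP's proof, and of no earlier record of the
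counterexamples.

\section{The Two Approaches: A Review}\label{sec:review}

All definitions in this section are HP's, except for the general axiom
$\KC_\Lambda$ and its case $\KC^\pm$. The language $\LK$ is built from a
nonempty set $\Phi$ of primitive propositions using $\neg$, $\land$, and
$K$. A \emph{$K$-formula} is one of the form $K\psi$. An empty conjunction
stands for $\mi{true}$ and an empty disjunction for $\mi{false}$.

\subsection{Structures}

Both kinds of structure have a nonempty set $W$ of \emph{possible worlds},
a set $W'$ of worlds that the agent entertains, and a truth assignment
$\pi(w)$ to $\Phi$ for each $w\in W$. At possible worlds, primitive
propositions are evaluated by $\pi$, and $\neg$ and $\land$ are classical.

In an \emph{awareness structure} $M=(W,W',\pi,\cA)$, we have $W'\subseteq
W$, and each $\cA(w)$ is a set of formulas. For $w\in W$,
\[
(M,w)\sat K\psi \quad\text{iff}\quad \psi\in\cA(w)\text{ and }
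(M,w')\sat\psi\text{ for all }w'\in W'.
\]

In an \emph{impossible-worlds structure} $M=(W,W',\pi,\cC)$, the members of
$W'-W$ are \emph{impossible worlds}. The formulas true at an impossible
world $w'$ are just the members of an arbitrary set $\cC(w')$. For $w\in
W$,
\[
(M,w)\sat K\psi \quad\text{iff}\quad (M,w')\sat\psi\text{ for all }w'\in W'.
\]

A structure of either kind is \emph{KD45} if $W\cap W'\neq\emptyset$, and
\emph{S5} if $W\subseteq W'$. A formula is \emph{valid} in a class if it is
true at every possible world of every structure in the class.

\subsection{Axioms}

Every system contains $\mi{Prop}$, all instances of propositional
tautologies, and has modus ponens ($\mi{MP}$) as its only rule. For an
axiom scheme $X$, let $\AX_X=\{\mi{Prop},\mi{MP},X\}$. The first scheme is
\begin{equation}\tag{$\Ver$}
K\phi\rimp\phi.
\end{equation}
The others have a common form, with a set $\Lambda$ of formulas as
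parameter. For $n,m\ge0$ and $\lambda_1,\dots,\lambda_m\in\Lambda$, take
\begin{equation}\tag{$\KC_\Lambda$}
\begin{aligned}
&(K\phi_1\land\dots\land K\phi_n)\rimp(\lambda_1\lor\dots\lor\lambda_m)\\
&\quad\text{if }\AX_{\Ver}\vdash
(\phi_1\land\dots\land\phi_n)\rimp(\lambda_1\lor\dots\lor\lambda_m).
\end{aligned}
\end{equation}
HP's axiom $\DC$ is the case $\Lambda=\emptyset$, and their axiom $\KC$ is
the case where $\Lambda$ is the set of $K$-formulas.\footnote{Allowing
$n=0$ adds no instances to $\DC$ or $\KC$, since making all $K$-formulas
false satisfies $\Ver$.} We write $\KC^\pm$ for the case where $\Lambda$
consists of the $K$-formulas and their negations.

\section{Expressive Power}\label{sec:expressive}

\subsection{The Main Theorem}

The following is HP's Theorem~3.5, with $\KC^\pm$ in place of $\KC$ in
part~(b).

\begin{theorem}\label{thm:main}
For the language $\LK$:
\begin{itemize}
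\item[(a)] $\AX_{\DC}$ is sound and complete for KD45 awareness structures;
\item[(b)] $\AX_{\KC^\pm}$ is sound and complete for KD45 impossible-worlds
structures;
\item[(c)] $\AX_{\Ver}$ is sound and complete for S5 awareness structures,
and also for S5 impossible-worlds structures.
\end{itemize}
\end{theorem}

A \emph{valuation} $v$ assigns arbitrary truth values to the primitive
propositions and the $K$-formulas, and evaluates all other formulas by
truth tables. A possible world \emph{realizes} $v$ if the same formulas are
true at that world as under $v$. Every possible world realizes exactly one
valuation.

The only outside result we use is the strong soundness and completeness of
propositional logic: $\phi$ is derivable from a set $\Gamma$ using
$\mi{Prop}$ and $\mi{MP}$ iff every valuation satisfying $\Gamma$ satisfies
$\phi$. So it suffices to show, in each case, that \emph{the valuations
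satisfying the axioms are exactly those realized in the class.}

Let $F_v=\{\psi\mid v\sat K\psi\}$. Call a valuation $u$ a \emph{witness}
for $v$ if $u$ satisfies $F_u\cup F_v$, that is, if $u$ satisfies $\Ver$
and $F_v$.

\begin{lemma}\label{lem:witness}
A valuation $v$ satisfies $\KC_\Lambda$ iff it has a witness $u$ such that
every formula of $\Lambda$ that is true under $u$ is true under $v$.
\end{lemma}

\begin{proof}
Such a witness is just a valuation satisfying $\Ver$ and
\[
G=F_v\cup\{\neg\lambda\mid\lambda\in\Lambda,\ v\not\sat\lambda\}.
\]
There is none iff $G$ is $\AX_{\Ver}$-inconsistent, that is, iff
$\AX_{\Ver}\vdash(\phi_1\land\dots\land\phi_n)\rimp
(\lambda_1\lor\dots\lor\lambda_m)$ for some $\phi_i\in F_v$ and some
$\lambda_j\in\Lambda$ false under $v$. This says precisely that $v$
falsifies an instance of $\KC_\Lambda$.
\end{proof}

The lemma gives the first three lines below. The fourth holds by
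definition.
\begin{equation}\label{eq:table}
\begin{array}{lcl}
v\sat\DC & \text{iff} & v\text{ has a witness};\\
v\sat\KC & \text{iff} & v\text{ has a witness $u$ with }F_u\subseteq F_v;\\
v\sat\KC^\pm & \text{iff} & v\text{ has a witness $u$ with }F_u=F_v;\\
v\sat\Ver & \text{iff} & v\text{ is its own witness}.
\end{array}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For soundness, suppose that $w$ realizes $v$. Choose $w'\in W\cap W'$,
taking $w'=w$ in (c), and let $w'$ realize $u$. Whatever is known at $w$ or
at $w'$ is true at $w'$, so $u$ is a witness for $v$. In (b) we have
$F_u=F_v$, because the clause for $K$ does not depend on the world. In (c)
we have $u=v$. By (\ref{eq:table}), $v$ satisfies the axioms.

For completeness, suppose that $v$ satisfies the axioms, and let $u$ be the
witness given by (\ref{eq:table}). Let $W=\{v,u\}$, let $\pi(x)$ be the
restriction of $x$ to $\Phi$, and let $*$ be a new world. According to the
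kind of structure required, take
\[
\begin{array}{ll}
M=(W,\{u\},\pi,\cA) & \text{with }\cA(x)=F_x,\text{ or}\\
M=(W,\{u,*\},\pi,\cC) & \text{with }\cC(*)=F_v.
\end{array}
\]
Both structures are KD45, and both are S5 if $u=v$. The second is used only
when $F_u=F_v$. So in either one, for $x\in W$,
\begin{equation}\label{eq:clause}
(M,x)\sat K\psi\quad\text{iff}\quad\psi\in F_x\text{ and }(M,u)\sat\psi.
\end{equation}
We show by induction on $\phi$ that $(M,x)\sat\phi$ iff $x\sat\phi$, for
all $x\in W$. Primitive propositions, $\neg$, and $\land$ are treated alike
on the two sides. Consider $K\psi$. If $\psi\in F_x$, then $u\sat\psi$
because $u$ is a witness, so $(M,u)\sat\psi$ by the induction hypothesis.
Thus the right side of (\ref{eq:clause}) reduces to $\psi\in F_x$, which
means $x\sat K\psi$. Hence $v$ is realized in $M$.
\end{proof}

HP's complexity bound (their Corollary~3.6) follows too.

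\begin{corollary}
Satisfiability of $\LK$ formulas is NP-complete for each of the four
classes in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Hardness is inherited from propositional logic. A formula $\phi$ is
satisfiable iff it is true under some $v$ that has a witness $u$ as in the
appropriate line of (\ref{eq:table}). Make every $K$-formula that is not a
subformula of $\phi$ false under both $u$ and $v$. This preserves the
values of the subformulas of $\phi$, and hence the conditions in
(\ref{eq:table}). So it is enough to guess $u$ and $v$ on these subformulas
and check the conditions.
\end{proof}

\subsection{The Original Axiom $\KC$}

The change in part (b) cannot be avoided.

\begin{proposition}\label{prop:counter}
$\AX_{\KC}$ is sound but not complete for KD45 impossible-worlds
structures. The formula $K\neg Kp\rimp\neg Kp$ is valid in them and is not
provable in $\AX_{\KC}$.
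\end{proposition}

\begin{proof}
Soundness holds because every instance of $\KC$ is an instance of
$\KC^\pm$. The given formula is the instance of $\KC^\pm$ with
$\phi_1=\lambda_1=\neg Kp$, so it is valid. Now take $v$ with
$F_v=\{p,\neg Kp\}$, and $u$ with $u\sat p$ and $F_u=\emptyset$. Then $u$
is a witness for $v$ and $F_u\subseteq F_v$, so $v$ satisfies $\KC$ by
(\ref{eq:table}). But $v\sat K\neg Kp\land Kp$.
\end{proof}

The gap in HP's proof is in their Theorem~3.4. Its compatibility condition
amounts to $F_u\subseteq F_v$, while an impossible-worlds structure forces
$F_u=F_v$, and the induction fails at formulas $\neg K\psi$. Their
conclusion that the two approaches differ is unaffected. The valuation $v$
above has a witness, so $K\neg Kp\land Kp$ is satisfiable in a KD45
awareness structure, although in no KD45 impossible-worlds structure.

We can also keep $\KC$ and enlarge the class of structures. In a
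\emph{Euclidean impossible-worlds structure}, each $w\in W$ has its own set
$R(w)$ of possible and impossible worlds, which replaces $W'$ in the clause
for $K$ at $w$. We require that $R(w)\cap W\ne\emptyset$, and that
$R(w)\subseteq R(w')$ for all $w'\in R(w)\cap W$. The KD45 structures are
those in which $R$ is constant.

\begin{theorem}\label{thm:euclid}
For the language $\LK$, $\AX_{\KC}$ is sound and complete for Euclidean
impossible-worlds structures.
\end{theorem}

\begin{proof}
For soundness, let $w$ realize $v$, and let $w'\in R(w)\cap W$ realize $u$.
Since $w'\in R(w)\subseteq R(w')$, the valuation $u$ is a witness for $v$
and $F_u\subseteq F_v$. So $v\sat\KC$.

For completeness, let $v\sat\KC$, and let $u$ be a witness with
$F_u\subseteq F_v$. Define $W=\{v,u\}$ and $\pi$ as before. For each $x\in
W$, add an impossible world $*_x$ with $\cC(*_x)=F_x$, and put
$R(x)=\{u,*_v,*_x\}$. This structure is Euclidean. Since $F_x\subseteq
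F_v$, it satisfies (\ref{eq:clause}), so the same induction shows that $v$
is realized.
\end{proof}

\section{Adding Probability}\label{sec:prob}

Following \citet{FHM}, HP extend $\LK$ to a language $\LKQU$ by adding
\emph{likelihood formulas}
$a_1\ell(\alpha_1)+\dots+a_k\ell(\alpha_k)\ge c$, where the coefficients
are integers and the $\alpha_i$ are propositional. Other comparisons, such
as $\ell(\alpha)=1$, are abbreviations. A \emph{probabilistic} structure
has in addition a probability distribution on $W'$, which may give some
worlds probability~0. At possible worlds, $\ell(\alpha)$ denotes the
probability of the set of worlds in $W'$ where $\alpha$ is
true.\footnote{Impossible worlds are counted here, as they are in HP's
discussion and proofs. HP's formal definition of this set mentions only
possible worlds. On that reading their Theorem~4.2 fails as well: the axiom
$\KL$ below is unsound, since all the probability can lie on an impossible
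world.} Truth at an impossible world is still given by $\cC$, for all
formulas. HP consider five classes: KD45 and S5 structures of both kinds,
and \emph{KD45$^-$} impossible-worlds structures, where $W'$ need only be
nonempty.

We use the following axioms of HP:
\begin{itemize}
\item $\Prob$: the Boolean combinations of likelihood formulas that hold
for every probability distribution on truth assignments;
\item $\mi{Ineq}$: those that hold whenever the terms $\ell(\alpha)$ are
read as real variables;
\item $\mi{Bound}$: $\ell(\alpha)\ge0\land\ell(\alpha)\le1$;
\item $\KL$: $K\alpha\rimp\ell(\alpha)>0$.
\end{itemize}
Valuations now treat likelihood formulas as further atoms.
Lemma~\ref{lem:witness} holds for $\LKQU$ with the same proof.

\begin{proposition}\label{prop:probcounter}
The formula $Kp\rimp\ell(p)=1$ is valid in all five classes, and is
provable in none of the five systems of HP's Theorems~4.1 and~4.2.
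\end{proposition}

\begin{proof}
Validity holds because $Kp$ requires $p$ to be true throughout $W'$. One of
the five systems is $\AX^P_{\Ver}=\{\mi{Prop},\mi{MP},\Prob,\KL,\Ver\}$.
The additional axioms of the others are $\mi{Ineq}$, $\mi{Bound}$, special
cases of $\Ver$, and schemes of the form $\KC_\Lambda$ whose side condition
refers to $\AX^P_{\Ver}$. All are derivable in $\AX^P_{\Ver}$, so we need
only consider that system. Let $v$ make $p$ true, have $F_v=\{p\}$, and
evaluate likelihood formulas by a distribution that gives $p$ probability
$1/2$. Then $v$ satisfies the axioms and falsifies the formula.
\end{proof}

For impossible worlds, the repair is small. Let $\AX^1$ consist of
$\mi{Prop}$, $\mi{MP}$, $\mi{Ineq}$, $\mi{Bound}$, and
\begin{equation}\tag{$\KL^1$}
K\alpha\rimp\ell(\alpha)=1\quad\text{if $\alpha$ is propositional.}
\end{equation}
Let $\KC^\ell$ be $\KC_\Lambda$, where $\Lambda$ consists of the
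$K$-formulas, the likelihood formulas, and their negations.

\begin{theorem}\label{thm:pimp}
For the language $\LKQU$, the systems {\rm(a)}~$\AX^1$,
{\rm(b)}~$\AX^1+\KC^\ell$, and {\rm(c)}~$\AX^1+\Ver$ are sound and complete
for KD45$^-$, KD45, and S5 probabilistic impossible-worlds structures,
respectively.
\end{theorem}

\begin{proof}
The axioms of $\AX^1$ are clearly sound. Soundness of $\KC^\ell$ and $\Ver$
follows as in Theorem~\ref{thm:main}, since likelihood formulas, like
$K$-formulas, have the same value at all possible worlds.

For completeness, let $\phi$ be unprovable, and let $v$ satisfy the axioms
and $\neg\phi$. In (b), Lemma~\ref{lem:witness} gives a witness $u$ that
agrees with $v$ on all $K$-formulas and likelihood formulas. In (c), take
$u=v$. In both cases, start from the impossible-worlds structure built for
Theorem~\ref{thm:main}. In (a), start from that structure with $W=\{v\}$
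and $W'=\{*\}$ instead.

Let $\alpha_1,\dots,\alpha_k$ be the distinct formulas occurring under
$\ell$ in $\phi$. Form the conjunction of the likelihood subformulas of
$\phi$, each negated if false under $v$, the instances of $\mi{Bound}$ for
the $\alpha_i$, and $\ell(\alpha_i)=1$ for each $\alpha_i\in F_v$. This
conjunction is true under $v$, so its negation is not an instance of
$\mi{Ineq}$. It therefore has a real solution $\ell(\alpha_i)=r_i$.

As in HP's proof, we use nested impossible worlds. For $t\in[0,1)$, let
$C_t=F_v\cup\{\alpha_i\mid t<r_i\}$. For each of the finitely many sets $C$
that arise, add to $W'$ an impossible world where just the formulas of $C$
are true, with probability the length of $\{t\mid C_t=C\}$. The old worlds
get probability~0. Each $\alpha_i$ now has probability $r_i$, so the
likelihood subformulas of $\phi$ get the values they have under $v$.

Every new world satisfies $F_v$, so (\ref{eq:clause}) still holds, without
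its second conjunct in (a). The induction of Theorem~\ref{thm:main},
applied to subformulas of $\phi$, shows that $\phi$ is false at $v$.
\end{proof}

For awareness, $\KL^1$ is not enough. The formula
$K(p\lor Kq)\rimp(\ell(p)=1\lor\ell(q)=1)$ is valid, because $q$ holds
throughout $W'$ if $Kq$ holds anywhere. Yet it is false under a valuation
that makes $p$ true, has $F_v=\{p\lor Kq\}$, and gives $p$ and $q$
probability $1/2$. Such a valuation satisfies $\Prob$, $\KL^1$, and $\Ver$.

We therefore use an axiom that distinguishes cases according to which
formulas hold throughout $W'$. For a finite set $\Sigma$ of formulas and
$B\subseteq\Sigma$, let
\[
\nu_B=\bigwedge_{\psi\in\Sigma-B}\neg K\psi
\qquad\text{and}\qquad
\theta_B=\nu_B\land\bigwedge_{\psi\in B}\psi.
\]
For a Boolean combination $\chi$ of likelihood formulas and propositional
formulas $\alpha_B$, take
\begin{equation}\tag{$\Supp$}
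\begin{aligned}
&\chi\lor\bigvee_{B\subseteq\Sigma}(\nu_B\land\ell(\alpha_B)=1)\\
&\quad\text{if $\theta_B\rimp(\chi\lor\alpha_B)$ is a tautology for every
$B\subseteq\Sigma$.}
\end{aligned}
\end{equation}
Let $\Supp'$ be the same scheme with $\theta_B$ in place of $\nu_B$ in the
first line.

\begin{theorem}\label{thm:paw}
For the language $\LKQU$, the systems {\rm(a)}~$\AX_{\Prob}+\Supp$ and
{\rm(b)}~$\AX_{\Prob}+\Supp'$ are sound and complete for KD45 and S5
probabilistic awareness structures, respectively.
\end{theorem}

\begin{proof}
$\Prob$ is sound because all worlds are possible. For the other axioms, let
$B$ consist of the members of $\Sigma$ that are true throughout $W'$. Then
$\nu_B$ holds throughout $W$, and $\theta_B$ holds throughout $W'$, which
equals $W$ in (b). If $\chi$ is false at one world, it is false at all of
them. Then $\alpha_B$ holds throughout $W'$, so $\ell(\alpha_B)=1$.

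For completeness, let $\phi$ be unprovable, and let $v$ satisfy the axioms
and $\neg\phi$. Let $\Sigma$ be the set of subformulas of $\phi$, and let
$\Phi_0\subseteq\Phi$ be a finite nonempty set containing all primitive
propositions occurring in $\phi$. Choose $\chi$ so that $\neg\chi$ says
that the likelihood formulas in $\Sigma$ have the values they have under
$v$. Let $U_B$ be the set of valuations satisfying $\theta_B\land\neg\chi$.
Let $\alpha_B$ be a propositional formula over $\Phi_0$ whose satisfying
assignments are the restrictions of the members of $U_B$ to $\Phi_0$.

The side condition holds and $v\sat\neg\chi$. So for some $B$ we have
$v\sat\nu_B\land\ell(\alpha_B)=1$, and in (b) also $v\in U_B$. Since $v$
satisfies $\Prob$, some distribution on the truth assignments to $\Phi_0$
satisfies $\neg\chi\land\ell(\alpha_B)=1$. Extend each assignment of
positive probability to a member of $U_B$, and let these valuations, with
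those probabilities, form $W'$. In (b), add $v$ to $W'$ with probability~0
if it is not already there. Put $W=W'\cup\{v\}$, and define $\pi$ and $\cA$
as in Theorem~\ref{thm:main}.

Every $x\in W$ satisfies $\neg\chi$, so it agrees with the structure on the
likelihood formulas in $\Sigma$. It also satisfies $\nu_B$, so
$F_x\cap\Sigma\subseteq B$, and every $u\in W'$ satisfies $B$. The
induction of Theorem~\ref{thm:main} therefore applies to the formulas in
$\Sigma$, with every $u\in W'$ in the role of the witness. Hence $\phi$ is
false at $v$.
\end{proof}

\section{Conclusion}

For one agent and the language $\LK$, the systems we have considered differ
only in how closely one entertained world must resemble the actual world.
In KD45 awareness structures, it need only be a witness. In KD45
impossible-worlds structures, the agent must also know the same formulas
there. In S5 structures, it can be taken to be the actual world. Reading
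the axioms this way gives soundness and completeness together. It also
locates the original axiom $\KC$, which lies strictly between the first two
conditions.

That $\KC$ is strictly weaker than the second condition is
Proposition~\ref{prop:counter}. To see that it is strictly stronger than
the first, take $v$ with $F_v=\{Kp\}$. It has a witness, but every witness
$u$ has $p\in F_u-F_v$.

\begin{thebibliography}{99}

\bibitem[Artemov(2017)]{Artemov}
Artemov, S. (2017).
Epistemic modeling with justifications.
arXiv:1703.07028.

\bibitem[Fagin and Halpern(1988)]{FH}
Fagin, R. and J.~Y. Halpern (1988).
Belief, awareness, and limited reasoning.
\emph{Artificial Intelligence} 34, 39--76.

\bibitem[Fagin, Halpern, and Megiddo(1990)]{FHM}
Fagin, R., J.~Y. Halpern, and N.~Megiddo (1990).
A logic for reasoning about probabilities.
\emph{Information and Computation} 87, 78--128.

\bibitem[Fagin, Halpern, Moses, and Vardi(1995)]{FHMV}
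Fagin, R., J.~Y. Halpern, Y.~Moses, and M.~Y. Vardi (1995).
\emph{Reasoning about Knowledge}. MIT Press.

\bibitem[Halpern and Pucella(2007)]{HP}
Halpern, J.~Y. and R.~Pucella (2007).
Dealing with logical omniscience: Expressiveness and pragmatics.
arXiv:cs/0702011.

\bibitem[Mkrtychev(1997)]{Mkrtychev}
Mkrtychev, A. (1997).
Models for the logic of proofs.
In \emph{Logical Foundations of Computer Science}, Lecture Notes in
Computer Science 1234, pp.\ 266--275. Springer.

\bibitem[Rantala(1982)]{Rantala}
Rantala, V. (1982).
Impossible worlds semantics and logical omniscience.
\emph{Acta Philosophica Fennica} 35.

\bibitem[Wansing(1990)]{Wansing}
Wansing, H. (1990).
A general possible worlds framework for reasoning about knowledge and
belief.
\emph{Studia Logica} 49, 523--539.

\end{thebibliography}

\end{document}
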